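# Large-Domain Inference with Linear Order Axiom Is Computationally Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Tóth and Kuželka showed that the models of a two-variable sentence with counting quantifiers ($\mathbf{C}^2$) and a linear order axiom can be counted in time polynomial in the domain size $n$. We ask how the resulting probabilities can behave as $n$ grows. We prove that, up to a polynomial rescaling of $n$ and an exponentially small error, they are exactly the ratios of path counts of nondeterministic logspace machines. Consequently, for one fixed sentence, approximate inference with $n$ in binary is PSPACE-complete, and every limit-computable real in $[0,1]$, such as Chaitin's $\Omega$, is a limit probability. A second construction shows that it is undecidable whether the logarithm of the model count is asymptotic to a given multiple of $n^2$. All this happens in a logic with decidable finite satisfiability, without weights or cardinality constraints.

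## 1 Introduction

Lifted inference aims at probabilistic reasoning over large domains. Its usual measure of success is *domain-liftability*: weighted first-order model counting (WFOMC) should take time polynomial in the domain size $n$. The two-variable fragment $\mathbf{FO}^2$ has this property (Van den Broeck, 2011; Van den Broeck et al., 2014), and so does $\mathbf{C}^2$ (Kuželka, 2021). Three variables make the task $\#\mathsf{P}_1$-hard (Beame et al., 2015).

Tóth and Kuželka (2023) added a linear order axiom to $\mathbf{C}^2$ and kept the polynomial running time. Later work sped up the treatment of predecessor relations and proved that a second order is $\#\mathsf{P}_1$-hard (Kuang et al., 2025; Tóth et al., 2026). One order is thus regarded as the safe side of the boundary.

Their algorithm, IncrementalWFOMC, visits the elements one by one. For a very large domain, one would like to skip this and settle for an approximation, a limit, or at least a growth rate. *Is that possible?* There is reason to hope so. Finite satisfiability for this logic reduces to emptiness of counter automata **without zero tests**, and is decidable (Charatonik and Witkowski, 2016). No sentence can therefore force its models to be computations of an arbitrary machine.

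In this paper, we show that the answer is nevertheless negative. A sentence cannot forbid a wrong zero test, but it can make the models containing one a negligible minority. We obtain the following results.

- We characterize the sequences of query probabilities (Theorems 1 and 2).
- Approximate inference is PSPACE-complete for binary $n$, and the limit probabilities are exactly the limit-computable reals in $[0,1]$ (Corollaries 1 and 2).
- Even the leading term of the logarithm of the model count is undecidable (Theorem 3).

The closest earlier results concern much stronger logics. Compton et al. (1987) proved non-convergence and undecidability for full first-order logic over an ordered random relation. Grove et al. (1996) did so for conditional probabilities. Jaeger (2015) derived lower bounds for approximate lifted inference from the complexity of first-order spectra. Those arguments describe computations by formulas, which decidability rules out here. Koponen (2025) studies domain-size asymptotics of Markov logic networks without an order axiom.

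Several of our ingredients are borrowed. Representing counters by matchings is used by Charatonik and Witkowski (2016), and spreading them over a population by Angluin et al. (2006). An exactly exhausted budget forces loops to run in full in Czerwiński et al. (2019) and in the grid encoding of Kuang et al. (2025). Adding up counter values at zero tests appears in Czerwiński and Orlikowski (2021). What we add are two ways of making the *distribution of models* enforce the tests.

## 2 Background

We write $[n]=\{1,\dots,n\}$, and $[\![\cdot]\!]$ for the indicator of a condition. Logarithms are binary.

### 2.1 Model Counting with Linear Order Axiom

Sentences are constant-free and use unary and binary predicates. $\mathbf{C}^2$ has two variables and the quantifiers $\exists^{\bowtie k}$, where $\bowtie\in\{\le,=,\ge\}$. A *cell* is a maximal consistent set of literals in one variable.

An *ordered sentence* has the form $\phi=\psi\wedge Linear(\le)$, with $\psi$ in $\mathbf{C}^2$. Its models are those models of $\psi$ in which $\le$ is a linear order. We abbreviate $(x\le y)\wedge\neg(y\le x)$ to $x<y$.

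Let $\mathsf{FOMC}(\phi,n)$ be the number of models over $[n]$, that is, WFOMC with all weights equal to one. By symmetry, each of the $n!$ orders contributes equally. For a $\mathbf{C}^2$ sentence $\chi$, called the *query*, we put

$$\Pr\nolimits_n(\chi\mid\phi)=\frac{\mathsf{FOMC}(\phi\wedge\chi,n)}{\mathsf{FOMC}(\phi,n)}$$

whenever the denominator is positive.

### 2.2 Logspace Counting and Counter Machines

A function $f$ is in $\#\mathsf{L}_1$ if $f(m)$ is the number of accepting paths, on input $1^m$, of a nondeterministic Turing machine using logarithmic space and polynomial time. Such functions are computable in space $O(\log^2 m)$ (Àlvarez and Jenner, 1993).

A *counter machine* has finitely many states and finitely many counters over $\mathbb N$. Its state and the set of its zero counters determine at most two available *moves*. A move selects the next state and changes each counter by at most one. The states *accept* and *reject* have a single move, which changes nothing. A path may also get stuck.

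**Lemma 1.** *Let $f,g\in\#\mathsf{L}_1$. There are integers $k\ge2$, $K\ge1$ and a counter machine with the following property. Start it with a sufficiently large $B$ in counter 1 and zeros elsewhere, and let $m=\lfloor B^{1/k}\rfloor$. Then no counter ever exceeds $B$. Among the paths of $K(B-1)$ moves, exactly $f(m)$ end in accept and exactly $g(m)$ end in reject.*

*Proof.* We use the standard simulation of Fischer et al. (1968). One counter holds the position of the input head, and two more hold the halves of the work tape as numbers in a fixed base. A step of the Turing machine takes polynomially many moves, and only its choices cause branching. Take $k$ such that, for large $m$, both simulations need at most $m^k$ moves and counter values at most $m^k$.

The counter machine first finds $m$. For $j=1,2,\dots$, it evaluates $j^k-(j-1)^k$ by repeated addition in $O(j^{k-1})$ moves and subtracts the result from counter 1. The first failed subtraction occurs at $j=m+1$. This takes $O(B)$ moves, and the auxiliary values are $O(m^{k-1})\le B$.

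The machine then chooses whether to simulate $f$ or $g$. Accepting paths for $f$ go to accept, accepting paths for $g$ go to reject, and all others get stuck. This happens within $O(B)$ moves, which determines $K$. ∎

The construction is effective, given the Turing machines and their resource bounds.

## 3 Approach

The argument has three stages. First, we translate a simple model of computation without zero tests into ordered sentences. Second, we make its typical runs perform zero tests correctly, which yields the characterization. Third, we give a different simulation whose effect is visible in the leading term of the model count.

### 3.1 Token Systems

A token system performs a sequence of actions on a pool of distinguishable colored tokens of two *kinds*. An action takes at most one token of each kind from the pool and puts at most one of each kind in.

**Definition 1.** A *token system* consists of:

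- a finite alphabet of *actions*;
- a deterministic finite automaton over this alphabet, the *controller*;
- partial maps $in_i$ and $out_i$, for $i=1,2$, from actions to a finite set of colors;
- an integer-valued function $b(a,a',o)$ of two actions and a bit.

A *run* of length $n$ is an accepted word $a_1\dots a_n$ together with two injective maps. The $i$-th map sends each position $t$ at which $in_i(a_t)$ is defined to a position $s<t$ with $out_i(a_s)=in_i(a_t)$. The run has *weight* $2^S$, where its *score* is

$$S=\sum_{s,t\in[n]}b\big(a_s,a_t,[\![s<t]\!]\big).$$

When an action both takes and puts a token of one kind, we say that it *recolors* that token.

**Lemma 2.** *From a token system, one can compute an ordered sentence $\phi$ and an integer $\beta$ such that the models of $\phi$ over $[n]$ describe the runs of length $n$. A run of score $S$ is described by exactly $n!\,2^{\beta n^2+S}$ models. The states of the controller are available as unary predicates.*

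*Proof.* Each element satisfies exactly one action predicate and exactly one state predicate. The latter gives the controller's state after that action.

Following Kuang et al. (2025), we require that $Pred(x,y)\Rightarrow x<y$, that every non-first element has exactly one $Pred$-predecessor, and that every non-last element has exactly one $Pred$-successor. By induction along the order, $Pred$ is then the immediate predecessor relation. The initial state, the transitions and the acceptance condition are now expressible with two variables.

For $i=1,2$, we add

$$\forall x\forall y:\ R_i(x,y)\Rightarrow (x<y)\wedge Match_i(x,y),$$

$$\forall y:\ In_i(y)\Rightarrow\exists^{=1}x:R_i(x,y),\qquad\qquad \forall x\,\exists^{\le1}y:R_i(x,y).$$

Here $In_i(y)$ says that $in_i$ is defined for the action at $y$. The formula $Match_i(x,y)$ says that it is defined and equals $out_i$ of the action at $x$. Both are quantifier-free. For a fixed order, the models so far are in bijection with the runs.

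Finally, let $\beta=\max|b|$. For $j\in[2\beta]$, take a fresh predicate $G_j$ and add $\forall x\forall y:G_j(x,y)\Rightarrow\theta_j(x,y)$. The quantifier-free formula $\theta_j$ says that the pair $(x,y)$ contributes at least $j-\beta$ to the score. A pair contributing $b$ leaves exactly $\beta+b$ atoms unconstrained, which gives the factor $2^{\beta n^2+S}$. ∎

### 3.2 Enforcing Zero Tests

We simulate each move of a counter machine by a *round*, which is meant to inspect every token. The controller cannot notice that a token was skipped. However, skipping shortens the run, and the run must have length $n$. The lost positions must be made up by extra tokens or by padding, and the score penalizes both.

Fix the machine of Lemma 1 and an integer $c\ge1$. We use one kind of token. A color consists of one *bit* per counter, a *parity*, an *age* in $\{0,\dots,K\}$ and a *level* in $\{0,\dots,2K\}$. A run has three phases.

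**Setup.** Some number $B'\ge1$ of tokens is created, one per action. Each has bit 1 set and all other components zero, except that the first token has age $K$.

**Rounds.** Round $i=1,2,\dots$ is a nonempty sequence of actions. Each recolors a token of parity $(i-1)\bmod 2$ and flips its parity. In addition:

1. The first action of the round names a move. It must be available for the current machine state and the *recorded* zero counters. For round 1, only counter 1 is recorded as nonzero. Later, counter $j$ is recorded as nonzero if and only if some action of the previous round put a token with bit $j$ set.
2. If the move increments counter $j$, the first token of the round with bit $j$ equal to 0, if there is one, has that bit flipped. A decrement does the same with a bit equal to 1.
3. The first token of the round with age below $K$ has its age increased by one. If the round has no such token, the controller rejects.

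**Padding.** There are $r\ge0$ final actions. Each increases by one the level of an arbitrary token whose level is below $2K$.

The controller accepts if the last machine state is accept or reject. All these rules need only finite memory. We use separate letters for the first padding action and define

$$S=-\alpha nB'-(K+1)B'r-cn[\![r>0]\!],\qquad \alpha=4K+2c+11.$$

Each term is a multiple of the number of pairs of positions carrying specified actions, so this is a score as in Definition 1.

Let $L(B)=B+KB(B-1)$, and note that $L(B+1)=L(B)+2KB+1$. Given $n$, define $B$, $r_0$, $H$ and $m$ by

$$L(B)\le n<L(B+1),\qquad r_0=n-L(B),\qquad H=K(B-1),\qquad m=\lfloor B^{1/k}\rfloor .$$

Let $N(r)$ count the sequences in $[B]^r$ that use each entry at most $2K$ times. Then $N(r_0)\ge1$, because $r_0\le 2KB$. Put

$$W=(B!)^H\,N(r_0)\,2^{-\alpha nB-(K+1)Br_0-cn[\![r_0>0]\!]}.$$

We call a run of length $n$ *faithful* if $B'=B$ and $r=r_0$.

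**Lemma 3.** *Let $n$ be sufficiently large. Every run of length $n$ has $B'\ge B$, and if $B'=B$ then $r\ge r_0$. The faithful runs ending in accept have total weight $f(m)W$. Those ending in reject have total weight $g(m)W$.*

*Proof.* Because of the parities, a round recolors each token at most once. Because of the ages, there are at most $K(B'-1)$ rounds. Because of the levels, $r\le2KB'$. Hence

$$n\le L(B')+2KB'<L(B'+1),$$

so $B'\ge B$. If $B'=B$, the rounds occupy at most $BH$ positions. Thus $r\ge r_0$, with equality exactly when there are $H$ rounds and each visits all $B$ tokens.

Consider a faithful run. By induction on the rounds, the number of tokens with bit $j$ set equals counter $j$ of the machine, and the recorded zero counters are correct. An increment finds a suitable token since the counters never exceed $B$. Rule 3 can be met in each of the $H$ rounds, in whatever order the tokens come. The padding depends on levels only.

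Each machine path of $H$ moves ending in accept or reject therefore corresponds to exactly $(B!)^HN(r_0)$ faithful runs. All of them have the score appearing in $W$. ∎

**Lemma 4.** *Let $n$ be sufficiently large and put $\varepsilon=2KB^2\,2^{-B}+2^{1-n}$. The unfaithful runs have total weight at most $\varepsilon W$. If $r_0=0$, they have total weight at most $2^{-cn}\varepsilon W$.*

*Proof.* By Lemma 3, there are two cases.

*Case 1: $B'=B$ and $r=r_0+s$ with $s\ge1$.* Regard absent rounds as having length zero. The $H$ rounds then miss $s$ positions in total, and these can be distributed in at most $H^s\le(KB)^s$ ways. Each round has at most two choices of a move and at most $B!$ sequences of tokens. The padding has $N(r_0+s)\le B^sN(r_0)$ choices. These data determine the run.

Relative to $W$, the total weight is thus at most

$$2^{H}\sum_{s\ge1}\left(KB^2\,2^{-(K+1)B}\right)^s\le 2KB^2\,2^{-B}.$$

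If $r_0=0$, the last term of the score contributes a further factor $2^{-cn}$.

*Case 2: $B'=B+j$ with $j\ge1$.* An action after the setup is determined by a token and one of four options: continue the round, start a round with either move, or pad. So there are at most $(4B')^n\le 4^nB^n2^{jn}$ such runs. Each has weight at most $2^{-\alpha n(B+j)}$.

To bound $W$ from below, note that $n-(2K+1)B\le BH\le n$ and $n\ge B^2$. For large $B$, this gives

$$(B!)^H\ge(B/e)^{BH}\ge B^n\,B^{-(2K+1)B}\,4^{-n}\ge B^n8^{-n}.$$

Also $Br_0\le2KB^2\le4n$. Consequently,

$$W\ge B^n\,2^{-\alpha nB-(4K+c+7)n}.$$

The relative weight for a given $j$ is at most $2^{(4K+c+10-\alpha)jn}=2^{-(c+1)jn}$. Summing over $j$ gives at most $2^{-cn}2^{1-n}$. ∎

#### A Worked Example

Take $K=1$, so that $L(B)=B^2$. Two tokens support at most $2+2+4=8$ positions, so a run of length $n=11$ needs three tokens.

A faithful run has three setup actions, two rounds of length three, and two padding actions. Suppose a run hides a nonzero counter by skipping one token. It then needs a third padding action, which lowers its score by $(K+1)B=6$.

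As $B$ grows, the number of ways to skip one token grows polynomially, while the penalty for doing so grows exponentially.

### 3.3 Characterization of Query Probabilities

**Theorem 1.** *Let $f,g\in\#\mathsf{L}_1$ satisfy $f(m)+g(m)\ge1$ for all $m\ge1$, and let $c\ge1$ be an integer. There are an ordered sentence $\phi$, a query $\chi$ and an increasing polynomial $P$ such that, for all sufficiently large $m$,*

$$\left|\Pr\nolimits_n(\chi\mid\phi)-\frac{f(m)}{f(m)+g(m)}\right|\le2^{-m}\qquad\text{whenever }P(m)\le n<P(m+1).$$

*For $n=P(m)$, the error is at most $2^{-cn}$.*

*Proof.* Apply Lemma 2 to the system of Section 3.2. Let $\chi$ say that at some position the simulated machine is in the state accept. Let $P(m)=L(m^k)$. Then $P(m)\le n<P(m+1)$ is equivalent to $m=\lfloor B^{1/k}\rfloor$.

With $D=n!\,2^{\beta n^2}W$, Lemmas 2–4 give

$$\mathsf{FOMC}(\phi\wedge\chi,n)=D\,(f(m)+\varepsilon_1),\qquad \mathsf{FOMC}(\phi\wedge\neg\chi,n)=D\,(g(m)+\varepsilon_2),\tag{1}$$

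where $\varepsilon_1,\varepsilon_2\ge0$ and $\varepsilon_1+\varepsilon_2\le\varepsilon$. As $f(m)+g(m)\ge1$, the probability is defined and differs from the claimed ratio by at most $\varepsilon_1+\varepsilon_2$.

Since $B\ge m^2$, we have $\varepsilon\le2^{-m}$ for large $m$. If $n=P(m)$, then $r_0=0$, and so $\varepsilon_1+\varepsilon_2\le2^{-cn}$. ∎

No other sequences occur. This follows by running IncrementalWFOMC nondeterministically while keeping track of witnesses (cf. Sun et al., 2026).

**Theorem 2.** *For every ordered sentence $\phi$, the function $\mathsf{FOMC}(\phi,n)/n!$ is in $\#\mathsf{L}_1$. Hence $\Pr_n(\chi\mid\phi)=f(n)/(f(n)+g(n))$ for some $f,g\in\#\mathsf{L}_1$.*

*Proof.* Working from the inside out, name each quantified subformula by a fresh unary predicate. Closed subformulas receive a dummy variable. This preserves the model count. It leaves a sentence $\forall x:\eta(x)$ and definitions

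$$\forall x:\ A(x)\Leftrightarrow\exists^{\bowtie k}y:\theta(x,y),$$

with $\eta$ and each $\theta$ quantifier-free. Let $k^*$ exceed all the thresholds.

We insert the elements in increasing order. The *profile* of an element consists of its cell and, for each $\theta$, its number of witnesses so far, capped at $k^*$. There are finitely many profiles. The machine stores only the number of elements with each profile.

To insert an element, the machine guesses its cell and counts the element as its own witness where appropriate. It then goes through the old elements, profile by profile. For each one, it guesses the binary atoms linking it to the new element, consistently with the order, and updates both profiles. Updated profiles are tallied in a second table. After $n$ insertions, it accepts if every occurring profile satisfies $\eta$ and the definitions.

The space used is $O(\log n)$. Listing the old elements by profile, and then by position, gives a bijection between accepting paths and models with the order $1\le\dots\le n$. For the last claim, apply this to $\phi\wedge\chi$ and $\phi\wedge\neg\chi$. ∎

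### 3.4 The Leading Term of the Model Count

In Section 3.2, the outcome of the computation affects only lower-order terms of $\log\mathsf{FOMC}$. We now make it affect the coefficient of $n^2$. To this end, we run linearly many copies of a machine on shared counters and penalize them for falling out of step.

View a two-counter machine $M$ as a directed graph with distinct *start* and *halt* vertices, where halt has no outgoing edge. An edge may be labeled by an increment, a decrement or a zero test of one counter. A walk from start is a *computation* if the counters, initially zero, stay nonnegative and pass all tests. It is undecidable whether some computation reaches halt (Minsky, 1967).

Replace each edge by a path of three edges, with the label on the middle one. The graph now has no loops and at most one edge between any two vertices. Call a vertex *quiet* if no edge incident to it changes a counter. All original vertices are quiet, and so are the endpoints of test edges.

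The token system has *walkers*, colored by vertices, and *units*, colored by counters. A run first creates some number $u\ge0$ of walkers at start. Each later action is either idle or *fires* an edge $(v,v')$, moving one walker from $v$ to $v'$. An increment also puts a unit of its counter into the pool, and a decrement takes one out. Tests are not enforced.

The *cost* of firing $(v,v')$ is the number of walkers outside $\{v,v'\}$. For a test edge, we add the current number of units of the tested counter. Let $C$ be the total cost, let $h$ be the number of walkers that reach halt, and put

$$S=hu-6C.$$

This is a score as in Definition 1. The term $hu$ counts the pairs formed by a creation and a firing into halt. The cost of a firing is a sum, over all earlier actions, of the change each made to the relevant number of tokens.

**Lemma 5.** *If $M$ does not halt, every run has $S\le0$.*

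*Proof.* For distinct walkers $a,a'$, let $\mu(a,a')$ count the firings by one of them during which the other is outside the endpoints of the fired edge. Put $\mu(a)=\sum_{a'\ne a}\mu(a,a')$. Let $\tau(a)$ be the sum of the test costs of the firings of $a$. Then

$$\sum_a\big(3\mu(a)+\tau(a)\big)\le6C.$$

It suffices to show that every walker $a$ reaching halt satisfies $3\mu(a)+\tau(a)\ge u$.

Fix a counter. Let $z_a$ be the net number of its units added so far by $a$. The pool then contains $z=\sum_{a'}z_{a'}\ge0$ units.

For an edge $(v,v')$ changing this counter by $e\in\{-1,0,1\}$, put $\delta(v',v)=e$ and $\delta(v,v')=-e$. Let $\delta$ be zero on all other pairs. Writing $v_a$ for the current vertex of $a$, consider

$$z_a-z_{a'}-\delta(v_a,v_{a'}).$$

This quantity is zero before the first firing. Suppose $a$ fires $(v,v')$ while $a'$ is at $v$ or $v'$. Then $z_a$ and $\delta(v_a,v_{a'})$ both increase by $e$, so the quantity is unchanged. The same holds with the roles exchanged, since $\delta$ is antisymmetric. Any other firing by $a$ or $a'$ is counted in $\mu(a,a')$ and changes the quantity by at most 3.

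Whenever $v_a$ is quiet, $\delta(v_a,\cdot)=0$. Summing over $a'$, we get at all such times

$$|u\,z_a-z|\le3\mu(a).\tag{2}$$

Now suppose that $a$ reaches halt and $3\mu(a)+\tau(a)<u$. By (2) and $z\ge0$, the integer $z_a$ is nonnegative at quiet vertices. Every decrement is followed by a quiet vertex before the next counter change, so $z_a$ is never negative. When $a$ tests this counter, (2) gives

$$u\,z_a\le\tau(a)+3\mu(a)<u,$$

so $z_a=0$. This holds for both counters. The walk of $a$ is therefore a computation reaching halt, a contradiction. ∎

**Theorem 3.** *From a two-counter machine $M$, one can compute an ordered sentence $\phi$ and an integer $\beta$ such that:*

1. *if $M$ does not halt, then $\log\mathsf{FOMC}(\phi,n)=\beta n^2+O(n\log n)$;*
2. *if $M$ halts, then $\liminf_n n^{-2}\log\mathsf{FOMC}(\phi,n)>\beta$.*

*In particular, it is undecidable whether $\log\mathsf{FOMC}(\phi,n)\sim\beta n^2$.*

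*Proof.* Apply Lemma 2. There are $2^{O(n\log n)}$ runs of length $n$, and the run consisting of idle actions has score zero. Lemma 5 gives the first claim.

Suppose a computation reaches halt along $T$ edges. Create $u=\lfloor n/(T+1)\rfloor$ walkers, move all of them along each edge in turn, and idle for the remaining positions. Between edges, the pool holds $u$ times the machine's counter values. So all decrements are possible and $C=0$. This run has score $u^2$, and the lower limit is at least $\beta+(T+1)^{-2}$. ∎

The order alone does not cause this behavior. For a universal $\mathbf{FO}^2$ sentence with linear order, the algorithm of Tóth and Kuželka (2023) computes

$$\mathsf{FOMC}(\phi,n)=n!\sum_{j_1,\dots,j_n}\ \prod_{s<t}r_{j_tj_s}.\tag{3}$$

The indices range over the $p$ valid cells. The integer $r_{jl}\ge0$ counts the ways of linking an element of cell $j$ to an earlier element of cell $l$.

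**Proposition 1.** *If such a sentence has models of every size, then $\log\mathsf{FOMC}(\phi,n)=\gamma n^2+O(n\log n)$, where*

$$\gamma=\max\ \Big(\sum_{a<b}x_ax_b\log r_{l_bl_a}+\frac12\sum_a x_a^2\log r_{l_al_a}\Big).$$

*The maximum ranges over sequences $l_1,\dots,l_q$ of distinct valid cells with $r_{l_bl_a}>0$ for all $a\le b$, and over probability vectors $(x_1,\dots,x_q)$.*

*Proof.* The sum in (3) is within a factor $p^n$ of its largest term. Take a word attaining that term, and fix a cell $j$.

The interactions among the occurrences of $j$ do not depend on their positions. The interaction of one occurrence with the other letters depends only on the gap between those letters in which it lies. Moving all occurrences next to the best one therefore does not decrease the term. Doing this for each cell gives a largest term in which every cell forms one block.

Cells with $r_{jj}=0$ occur at most once and affect the logarithm by $O(n)$. Passing between integer block lengths and the real numbers $nx_a$ also costs $O(n)$. ∎

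## 4 Consequences for Inference

Our lower bounds also apply to Markov logic networks (Richardson and Domingos, 2006), where the predicates $G_j$ of Lemma 2 can be replaced by soft formulas. The query of Theorem 1 can be turned into a ground atom $Q(1)$ by adding $\forall x:Q(x)\Leftrightarrow\chi$.

### 4.1 Approximate Inference

**Corollary 1.** *For every integer $c\ge1$, there are a fixed ordered sentence $\phi$ and a fixed query $\chi$ such that, for $n$ given in binary:*

1. *distinguishing $\Pr_n(\chi\mid\phi)\ge2/3$ from $\Pr_n(\chi\mid\phi)\le1/3$ is PSPACE-complete, and remains hard with the thresholds $1-2^{-cn}$ and $2^{-cn}$;*
2. *approximating $\log\mathsf{FOMC}(\phi\wedge\chi,n)$ within additive error $cn$ is PSPACE-hard.*

*Proof.* Membership in PSPACE follows from Theorem 2, since $O(\log^2n)$ space is polynomial in the input length.

For hardness, let $f(m)=1$ if the binary expansion of $m$ is $1w$ and $w$ encodes a true quantified Boolean formula. Let $f(m)=0$ otherwise, and put $g=1-f$. Such formulas can be evaluated in linear space, so $f,g\in\#\mathsf{L}_1$. Apply Theorem 1 with $3c$ in place of $c$, and map $w$ to $n=P(m)$. This takes polynomial time. The finitely many short inputs are handled by a table. The first claim follows.

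By (1), the count $\mathsf{FOMC}(\phi\wedge\chi,n)$ is at least $D$ for true formulas and at most $2^{-3cn}D$ for false ones. Here

$$D=n!\,2^{\beta n^2-\alpha nB}(B!)^H.$$

Stirling's formula gives $\log D$ within $o(n)$ in time polynomial in $\log n$. An estimate with error $cn$ thus separates the two cases. ∎

**Remark 1.** Known results show that the order is needed here, unless PSPACE equals the counting hierarchy CH. Without it, the $\mathbf{FO}^2$ count is a sum of polynomially many products (Beame et al., 2015). The reduction from $\mathbf{C}^2$ adds only interpolation and explicit normalizing factors (Kuželka, 2021). These operations are in uniform $\mathsf{TC}^0$ for unary $n$ (Hesse et al., 2002), and hence in CH for binary $n$ (see Allender et al., 2009).

### 4.2 Limit Probabilities

A real is *limit-computable* if it is the limit of a computable sequence of rationals. No rate of convergence is required.

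**Corollary 2.** *The numbers $\lim_n\Pr_n(\chi\mid\phi)$, over ordered sentences and queries for which the limit exists, are exactly the limit-computable reals in $[0,1]$. Moreover, no algorithm determines the limit from $\phi$ and $\chi$, even under the promise that it exists and is 0 or 1.*

*Proof.* The probabilities form a computable sequence of rationals, which gives one inclusion.

Conversely, let a program print fractions in $[0,1]$, written in binary, that converge to $\rho$. On input $1^m$, run it for $\lfloor\log m\rfloor$ steps. Let $a/b$ be the last fraction completed, or $0/1$ if there is none. The functions $f(m)=a$ and $g(m)=b-a$ are bounded by $m$ and computable in logarithmic space, so they are in $\#\mathsf{L}_1$. Theorem 1 yields probabilities converging to $\rho$.

For the second claim, let $f(m)$ indicate whether a given Turing machine halts within $\lfloor\log m\rfloor$ steps, and let $g=1-f$. The sentence and query of Theorem 1 can be computed from that machine. The limit is 1 if it halts and 0 otherwise. ∎

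By contrast, it is decidable whether $\Pr_n(\chi\mid\phi)>0$ for some $n$ (Charatonik and Witkowski, 2016).

## 5 Conclusion

We characterized the query probabilities of $\mathbf{C}^2$ with a linear order axiom as ratios of logspace counting functions, up to polynomial rescaling and exponentially small error. Inference in this language is polynomial in the domain size, but it cannot be approximated in time polylogarithmic in the domain size unless $\mathsf{P}=\mathsf{PSPACE}$. Its limits and its leading growth rate cannot be determined by any algorithm.

Two questions remain open. The first is whether Theorem 1 holds without counting quantifiers; Proposition 1 suggests that it may not. The second is whether one can decide if two ordered sentences have exactly the same model count for every $n$.

## References

- E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38, 2009.
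- C. Àlvarez, B. Jenner. A very hard log-space counting class. *Theor. Comput. Sci.* 107, 1993.
- D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer, R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distrib. Comput.* 18, 2006.
- P. Beame, G. Van den Broeck, E. Gribkoff, D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.
- W. Charatonik, P. Witkowski. Two-variable logic with counting and a linear order. *Log. Methods Comput. Sci.* 12, 2016.
- K. J. Compton, C. W. Henson, S. Shelah. Nonconvergence, undecidability, and intractability in asymptotic problems. *Ann. Pure Appl. Logic* 36, 1987.
- W. Czerwiński, S. Lasota, R. Lazić, J. Leroux, F. Mazowiecki. The reachability problem for Petri nets is not elementary. *STOC*, 2019.
- W. Czerwiński, Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. *FOCS*, 2021.
- P. C. Fischer, A. R. Meyer, A. L. Rosenberg. Counter machines and counter languages. *Math. Systems Theory* 2, 1968.
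- A. J. Grove, J. Y. Halpern, D. Koller. Asymptotic conditional probabilities: the non-unary case. *J. Symb. Logic* 61, 1996.
- W. Hesse, E. Allender, D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.* 65, 2002.
- M. Jaeger. Lower complexity bounds for lifted inference. *Theory Pract. Log. Program.* 15, 2015.
- V. Koponen. Domain size asymptotics for Markov logic networks. arXiv:2509.04192, 2025.
- Q. Kuang, V. Kůla, O. Kuželka, Y. Wang, Y. Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515, 2025.
- O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *J. Artif. Intell. Res.* 70, 2021.
- M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
- M. Richardson, P. Domingos. Markov logic networks. *Mach. Learn.* 62, 2006.
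- S. Sun, A. Klipfel, O. Kuželka, Y. Wang, Y. Chang. A fast model counting algorithm for two-variable logic with counting and modulo counting quantifiers. arXiv:2605.03391, 2026.
- J. Tóth, Q. Kuang, K. Zou, V. Kůla, Y. Wang, Y. Wang, O. Kuželka. Weighted first-order model counting over ordered domains. arXiv:2608.10877, 2026.
- J. Tóth, O. Kuželka. Lifted inference with linear order axiom. *AAAI*, 2023. arXiv:2211.01164.
- G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. *NIPS*, 2011.
- G. Van den Broeck, W. Meert, A. Darwiche. Skolemization for weighted first-order model counting. *KR*, 2014.
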